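# Asymptotic Sum-Capacity of Many Parallel Gaussian Channels with One Cognitive Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian Parallel Channel with a Cognitive Relay (GPC-CR), links that do not interfere with each other share one in-band relay that knows every message. Rini, Tuninetti and Devroye approximated its capacity region for two links. We ask how much the relay is worth, in total, to a large number $K$ of links. For identical links with fixed direct SNR $a^2>0$ and relay SNR $b^2>0$, we prove that the sum-capacity in nats is

$$K\ln(1+a^2)+\ln\Big(1+\frac{b^2}{1+a^2}\Big)+\frac{1}{1+a^2}+o(1),\qquad K\to\infty .$$

The third term is a beamforming gain that does not depend on the strength of the relay. We extend the formula to weighted sum-rates of unequal links, provided that the gains and weights lie in the compact, strictly positive support of their limiting distribution. For identical links with $a^2\ge4$, we determine the sum-capacity to within 3 bits in total for every $K$. Finally, for weak links with $a^2=\rho/K$, the total gain of any fixed relay grows like $\ln\rho$, up to constant factors, when first $K$ and then $\rho$ become large.

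## I. Introduction

A cognitive relay is a transmitter that knows the messages of other users in advance. The GPC-CR of [1] isolates the choice that such a relay faces: the sources do not disturb one another, but whatever the relay sends to help one link is also heard on the other.

With many links this choice becomes severe, since a signal that helps one destination disturbs $K-1$ others. It is then unclear whether the total benefit of the relay vanishes, stays bounded, or grows with $K$. A constant gap *per user* cannot decide this, because it leaves an uncertainty of order $K$ in the sum-rate. We determine the limit of the total benefit exactly when the channel gains stay in a fixed positive range.

**Past Work.** The two-link capacity region was approximated to within 3 bits in [1]. General bounds for the two-user interference channel with a cognitive relay appear in [2], [3]. The introduction of [3] also reports a later capacity result for the two-link parallel model (reference [23] there), which we know only through that description.

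For $K$ users, [4] studies the degrees of freedom of the fully connected channel with a cognitive relay. Gaps that grow with $K$ are given in [5] for cumulative message sharing and in [6] for the one-to-many interference channel. The bound closest to our question is [1, Th. 4]. Extended to $K$ identical links with equal noise splits, it limits the total gain to $\ln K+O(1)$. We know of no earlier proof that this gain is bounded. Large benefits from little cooperation occur, by a different mechanism, in the multiple access channel [8].

Our proofs borrow several ideas. Theorem 2 adapts the transportation argument with which Polyanskiy and Wu settled Costa's corner-point problem [7]. Their interferer is independent of the desired signal, whereas ours is not. Noisy genie signals go back at least to [9]. Tuning an auxiliary Gaussian observation until the estimation error is nearly stationary resembles the argument of [10]. The scheme for weak links combines flash signaling [11] with the neighborliness of the trigonometric moment curve, due to Carathéodory (see [12]).

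**Contributions and Paper Organization.** Section II defines the model. We then:

- derive an outer bound on the total gain that does not grow with $K$, and a second bound that constrains the relay's signal (Section III);
- give a superposition and beamforming inner bound (Section IV);
- obtain a total gap of 3 bits for any number of identical links with $a^2\ge4$ (Section V-A);
- determine the exact limit of the weighted total gain under a compactness assumption, and the resulting tradeoff between classes of links (Section V-B);
- show that, at fixed relay SNR, the gain is not bounded uniformly over weak direct links (Section V-C).

Section VI lists open questions.

## II. Channel Model

Rates are in nats unless stated otherwise, $\mathcal C(x)\triangleq\ln(1+x)$, and $\mathcal N$ denotes a proper complex Gaussian law. The $K$-link GPC-CR is

$$Y_k=a_kX_k+b_kX_c+Z_k,\qquad k\in[1:K],$$

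where $a_k,b_k>0$ and the noises $Z_k\sim\mathcal N(0,1)$ are independent over links and time. In the notation of [1], $a_k=|h_{kk}|$ and $b_k=|h_{kc}|$.

The messages $W_1,\dots,W_K$ are independent and uniform. A code of length $N$ has source codewords $X_k^N(W_k)$ and relay codewords $X_c^N(W_1,\dots,W_K)$. Each transmitter has expected energy at most $N$. Destination $k$ decodes $W_k$ from $Y_k^N$. The capacity region $\mathcal R_K$ is the closure of the set of rates achievable with vanishing average error probability.

Let $T_k\triangleq1+a_k^2$, so that link $k$ has capacity $\ln T_k$ when the relay is silent. For weights $w_k>0$, the *gain* of the relay is

$$G_K(w)\triangleq\max_{R\in\mathcal R_K}\sum_k w_k(R_k-\ln T_k)\ \ge 0 .$$

We write $G_K$ when all weights equal one. The links are *identical* if $(a_k,b_k,T_k)=(a,b,T)$ for all $k$. Their sum-capacity is then $K\ln T+G_K$.

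Two sums recur throughout:

$$Q\triangleq\sum_k\frac{w_k^2a_k^2b_k^2}{T_k^2},\qquad P_\beta\triangleq\sum_k w_kb_k^2\Big(\beta-\frac1{T_k}\Big).$$

In particular, $P_1=\sum_kw_ka_k^2b_k^2/T_k$.

## III. Outer Bounds

Fix a code. We drop the superscript $N$ from vectors, write $V\triangleq X_c^N$, and set

$$g_k\triangleq\tfrac1NI(W_k;Y_k)-\ln T_k .$$

By Fano's inequality, for every $\epsilon>0$ some code satisfies

$$\sum_kw_kg_k\ge G_K(w)-\epsilon. \tag{1}$$

For $s\ge0$ let $S_s\triangleq\sqrt s\,V+Z_0$, where $Z_0\sim\mathcal N(0,I_N)$ is independent of everything else. Define

$$F(s)\triangleq\tfrac1NI(V;S_s),\qquad F_k(s)\triangleq\tfrac1NI(W_k;S_s),\qquad m(s)\triangleq\tfrac1N\mathbb E\|V-\mathbb E[V|S_s]\|^2 .$$

We use three facts.

**(F1)** The I-MMSE identity [13] states that $F'=m$. The function $m$ is non-increasing and at most one, and $F(s)\le\mathcal C(s)$.

**(F2)** Costa's theorem [14] states that $\mathsf N(t)=\exp\big(h(V+\sqrt tZ_0)/N\big)$ is concave in $t>0$. Hence $\Phi(s)\triangleq e^{F(s)}=s\,\mathsf N(1/s)/(\pi e)$ is concave for $s>0$, and by continuity on $[0,\infty)$. Note that $\Phi'=m\Phi$.

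**(F3)** By data processing, both $F_k(s)$ and $F(s)-F_k(s)=\frac1NI(V;S_s|W_k)$ are non-decreasing. Since the messages are independent, $\sum_kF_k\le F$.

### A. A genie-aided outer bound

We give every destination the same noisy copy of the relay's signal. The quality of the copy is chosen according to the code.

**Theorem 1.** *Fix a code and a non-empty set of links, and take all sums and extrema over this set. Let $\bar w=\max w_k$, $\bar b=\max b_k$ and $\underline b=\min b_k$. For all $s\ge0$ and all $\beta$ with $\max_k 1/T_k<\beta<1$,*

$$\sum_kw_kg_k\le\bar w\Big[F(s)+\mathcal C\Big(\frac{\beta\,\bar b^2m(s)}{1-\beta}\Big)\Big]+\Big(1+(\bar b^2-\underline b^2)\,m(s)\Big)\frac Q{P_\beta}. \tag{2}$$

*In particular, for identical links, every $K$ and every $\tau>0$,*

$$G_K\le\mathcal C\Big(\Big(1+\frac1\tau\Big)\frac{b^2}{a^2}\Big)+\tau+\frac1T. \tag{3}$$

*Proof.* **Step 1: one genie.** Fix $t\ge0$ and put

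$$\Delta=V-\mathbb E[V|S_t],\qquad \tilde X_k=X_k-\mathbb EX_k,\qquad \gamma_k(t)=\tfrac1N\big|\mathbb E\langle\tilde X_k,\Delta\rangle\big| .$$

Under the inner product $\frac1N\mathbb E\langle\cdot,\cdot\rangle$, the vectors $\tilde X_k$ are orthogonal and have norm at most one. Bessel's inequality gives

$$\sum_k\gamma_k(t)^2\le m(t). \tag{4}$$

We have $I(W_k;Y_k)\le h(S_t)+h(Y_k|S_t)-h(Y_k,S_t|W_k)$, where

$$\begin{aligned}
\tfrac1Nh(S_t)&=\ln\pi e+F(t),\\
\tfrac1Nh(Y_k|S_t)&\le\tfrac1Nh(a_k\tilde X_k+b_k\Delta+Z_k)\le\ln\pi e\big(T_k+b_k^2m(t)+2a_kb_k\gamma_k(t)\big),\\
\tfrac1Nh(Y_k,S_t|W_k)&=2\ln\pi e+(F-F_k)(t+b_k^2).
\end{aligned}$$

The last line holds because $W_k$ determines $X_k$, and the pair $(b_kV+Z_k,S_t)$ has a sufficient statistic distributed as $S_{t+b_k^2}$. By (F3), for every $u\in[0,t+b_k^2]$,

$$g_k\le F_k(u)-F(u)+F(t)+\mathcal C\Big(\frac{b_k^2m(t)+2a_kb_k\gamma_k(t)}{T_k}\Big). \tag{5}$$

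**Step 2: choice of the genie.** Let $B=\bar b^2$ and $\omega=\beta/(1-\beta)$. For $j\ge0$ let

$$s_j=s+jB,\qquad \Psi_j=\Phi(s_j)+\omega B\,\Phi'(s_j).$$

The square bracket in (2) equals $\ln\Psi_0$. Call $j$ *stable* if

$$\Phi(s_{j+1})-\Phi(s_j)\ge\beta B\,\Phi'(s_j).$$

If $j$ is not stable, concavity gives

$$B\,\Phi'(s_{j+1})\le\Phi(s_{j+1})-\Phi(s_j)<\beta B\,\Phi'(s_j).$$

Since $\beta(1+\omega)=\omega$, it follows that $\Psi_{j+1}\le\Psi_j$.

Suppose that no index is stable. Then $m(s_j)\le\Phi'(s_j)\le\beta^j\Phi'(s)\to0$. Taking $u=t=s_j$ in (5) and using (4) and (F3), we get

$$\sum_kw_kg_k\le\bar wF(s_j)+o(1)\le\bar w\ln\Psi_0+o(1)\qquad(j\to\infty),$$

which implies (2).

**Step 3: a stable index.** Otherwise let $j$ be the first stable index, so that $\Psi_j\le\Psi_0$. Put $t=s_j$ and $d_k=1+\beta b_k^2m(t)$. Stability, concavity and $b_k^2\le B$ give $\Phi(t+b_k^2)\ge d_k\Phi(t)$. Hence there is $u_k\in[t,t+b_k^2]$ with

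$$\Phi(u_k)=d_k\Phi(t)\le\Psi_j\le\Psi_0 .$$

By (F3), $\sum_kw_kF_k(u_k)\le\bar wF(\max_ku_k)\le\bar w\ln\Psi_0$.

Now take $u=u_k$ in (5). Since $F(u_k)-F(t)=\ln d_k$ and $\ln x\le x-1$,

$$g_k-F_k(u_k)\le\frac1{d_k}\Big[\frac{2a_kb_k\gamma_k(t)}{T_k}-\Big(\beta-\frac1{T_k}\Big)b_k^2m(t)\Big].$$

By Cauchy–Schwarz and (4), the weighted sum of the right-hand sides is at most

$$\frac{2\sqrt{Q\,m(t)}}{d_{\min}}-\frac{P_\beta\, m(t)}{d_{\max}}\le\frac{d_{\max}}{d_{\min}^2}\,\frac Q{P_\beta}.$$

Finally, $d_{\min}\ge1$ and $m(t)\le m(s)$ give

$$d_{\max}/d_{\min}^2\le1+d_{\max}-d_{\min}\le1+(\bar b^2-\underline b^2)\,m(s).$$

This proves (2).

For (3), take unit weights, $s=0$ and $\beta=(\tau+1)/(\tau T+1)$. Then $\omega=(1+1/\tau)/a^2$ and $Q/P_\beta=\tau+1/T$. The claim follows from $F(0)=0$, $m(0)\le1$ and (1). ∎

### B. An outer bound by transformation

Theorem 1 is strongest at an SNR $s$ where $m(s)$ is small. The next result locates such an SNR. As in [1, Th. 4], we split the noise at a destination between the relay's signal and the source's signal. Inequality (6) is the resulting bound of [1] in our notation, and (7) is the additional conclusion that we need.

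**Theorem 2.** *Fix a code, a link $k$ and $\sigma^2\in(0,1)$. Then*

$$g_k\le F_k\Big(\frac{b_k^2}{\sigma^2}\Big)+\mathcal C\Big(\frac{a_k^2\sigma^2}{T_k(1-\sigma^2)}\Big). \tag{6}$$

*Moreover, $\delta_k\triangleq F_k(b_k^2/\sigma^2)-g_k-\ln(1-\sigma^2)$ is non-negative, and*

$$\frac{a_k^2b_k^2}{T_k}\,m(b_k^2)\le F(b_k^2)-F\Big(\frac{b_k^2}{T_k}\Big)\le\delta_k+2\sqrt{\delta_k}. \tag{7}$$

The proof is in Appendix A. To interpret (7), suppose that a link nearly attains $\ln T_k$ while the relay's signal says little about its message. Then the relay's signal can be estimated almost perfectly at SNR $b_k^2$.

## IV. Inner Bound

The inner bound uses rate splitting and Gaussian superposition, as does [1, Th. 5]. The relay sends one codeword that all destinations decode, together with a weak copy of each source codeword.

**Theorem 3.** *Let $x_k\ge0$ with $p=\sum_kx_k^2\le1$, and let $\nu_k=T_k+2a_kb_kx_k+b_k^2p$. A non-negative rate vector lies in $\mathcal R_K$ if, for some $r_k\ge0$,*

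$$R_k\le r_k+\ln\frac{\nu_k}{1+b_k^2(p-x_k^2)}\quad\text{for all }k,\qquad \sum_kr_k\le\min_k\mathcal C\Big(\frac{b_k^2(1-p)}{\nu_k}\Big).$$

*Proof.* Split message $k$ into a relayed part of rate $r_k$ and a direct part. Encode all relayed parts jointly into $U$, and the direct part of message $k$ into $X_k$, using independent $\mathcal N(0,1)$ codebooks. The relay sends

$$X_c=\sqrt{1-p}\,U+\sum_kx_kX_k .$$

Destination $k$ first decodes $U$ against Gaussian noise and interference of total variance $\nu_k$. It subtracts $U$ and then decodes $X_k$. This codeword has gain $a_k+b_kx_k$, and the remaining disturbance has variance $1+b_k^2(p-x_k^2)$. ∎

Suppose that the gains are bounded and $\max_kx_k=O(1/K)$. Then $p=O(1/K)$, and Taylor expansion shows that Theorem 3 achieves, uniformly in $k$,

$$R_k-\ln T_k=r_k+\frac{2a_kb_kx_k-a_k^2b_k^2p}{T_k}+O(K^{-2}),\qquad \sum_kr_k=\min_k\mathcal C\Big(\frac{b_k^2}{T_k}\Big)+O(K^{-1}). \tag{8}$$

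## V. Constant Gap and Vanishing Gap

### A. A total gap for every number of links

**Theorem 4.** *Consider any number $K$ of identical links.*

1. *If $a^2\ge4$, the sum-rate $K\mathcal C(a^2)+\mathcal C(b^2/T)$ is achievable and lies within 3 bits of the sum-capacity, for every $b$.*
2. *If $b\le a$, a silent relay achieves the sum-capacity to within 4.2 bits.*

*Proof.* For the first claim, take all $x_k=0$ in Theorem 3. By (3) with $\tau=3/5$,

$$G_K-\mathcal C\Big(\frac{b^2}T\Big)\le\ln\frac{8T}{3a^2}+\frac35+\frac1T\le\ln\frac{10}3+\frac45<3\ln2 .$$

For the second, (3) with $\tau=1/2$ gives $G_K\le\ln4+3/2<4.2\ln2$. ∎

The condition $b\le a$ is the weak-cognition regime of [1], where a silent relay was shown to lose at most two bits for each of two users. Here the bound applies to all $K$ users together.

### B. The exact limit

We describe a large population of links as follows.

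**Assumption A.** $\Lambda$ is a probability law whose support $\Omega$ is a compact subset of $(0,\infty)^3$. For each $K$, all triples $(a_k,b_k,w_k)$ lie in $\Omega$. Their empirical distribution converges weakly to $\Lambda$ as $K\to\infty$.

This covers finitely many classes of links with positive limiting proportions. It also holds almost surely for independent draws from such a law $\Lambda$.

**Theorem 5.** *Under Assumption A, with $(a,b,w)\sim\Lambda$ and $T=1+a^2$,*

$$\lim_{K\to\infty}G_K(w)=w^*\,\mathcal C(t^*)+\frac{\mathbb E[w^2a^2b^2/T^2]}{\mathbb E[w\,a^2b^2/T]}, \tag{9}$$

*where $w^*=\max_\Omega w$ and $t^*=\min_\Omega b^2/T$. In particular, for identical links with fixed $a,b>0$,*

$$\lim_{K\to\infty}G_K=\mathcal C\Big(\frac{b^2}{1+a^2}\Big)+\frac1{1+a^2}. \tag{10}$$

*Proof.* **Achievability.** Choose $x_k=w_ka_kb_k/(T_kP_1)$, which is $O(1/K)$. Then $p=Q/P_1^2$. Give the whole relayed rate to a link of largest weight. By (8),

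$$G_K(w)\ge\big(\max_kw_k\big)\,\mathcal C(t^*)+\frac{2Q}{P_1}-\frac Q{P_1}-O(K^{-1}).$$

Under Assumption A, $\max_kw_k\to w^*$ and $Q/P_1$ tends to the ratio in (9).

**Converse.** For each $K\ge2$, use (1) to choose a code with

$$\sum_kw_kg_k\ge G_K(w)-1/K\ge-1 .$$

*a) The total loss is bounded.* Fix $\beta_0\in(\max_\Omega1/T,1)$. Apply Theorem 1 with $s=0$ and $\beta=\beta_0$ to the links with $g_k>0$, if there are any. For every set of links,

$$\frac{Q}{P_{\beta_0}}\le\max_\Omega\frac{wa^2}{T(\beta_0T-1)} .$$

Hence $\sum_kw_k[g_k]^+\le c$, where $c$ does not depend on $K$. It follows that $\sum_kw_k[-g_k]^+\le c+1$.

*b) Most links have small $\delta_k$.* Take $\sigma^2=1/K$ in Theorem 2. By (F1), (F3) and a),

$$\sum_k\delta_k\le\mathcal C\big(K\max_\Omega b^2\big)+\frac{c+1}{\min_\Omega w}+2=O(\ln K).$$

*c) One link constrains the relay.* Fix $\epsilon>0$. The open set $\{b^2/T<t^*+\epsilon\}$ has positive $\Lambda$-measure, so for large $K$ it contains at least a fixed positive fraction of the links. All $\delta_k$ are non-negative, so one of these links has $\delta_k=O((\ln K)/K)$. Let $s=b_k^2$ for that link. By (7) and (F1),

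$$F(s)\le\mathcal C(t^*+\epsilon)+o(1),\qquad m(s)=o(1).$$

*d) Conclusion.* Apply Theorem 1 to all links, with this $s$ and any fixed $\beta\in(\beta_0,1)$. We obtain

$$\limsup_{K\to\infty}G_K(w)\le w^*\,\mathcal C(t^*+\epsilon)+\frac{\mathbb E[w^2a^2b^2/T^2]}{\mathbb E[w\,b^2(\beta-1/T)]} .$$

Letting $\epsilon\downarrow0$ and $\beta\uparrow1$ proves (9). ∎

The first term of (10) is the rate that every destination can decode and remove before decoding its own source.

The second term is exactly the value of knowing what the sources transmit. If $V$ is required to be independent of the source codewords, then $\gamma_k=0$ in (5) and the last term of (2) disappears. The same proof then gives the limit $\mathcal C(b^2/T)$. Collecting the second term takes relay power only $p=1/(Ka^2b^2)$, which explains why it does not depend on $b$. At $a^2=1$, for example, any fixed relay adds more than $0.72$ bit to a large enough population, however weak the relay is.

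Theorem 5 also determines how the relay can trade one group of links against another. Consider $L$ classes with fixed gains $a_\ell,b_\ell>0$ and sizes $K_\ell$, where $K_\ell/K\to\lambda_\ell>0$. The *gain vector* of $R\in\mathcal R_K$ has entries $\Gamma_\ell=\sum_{k\in\text{class }\ell}(R_k-\ln T_k)$.

**Corollary 6.** *Let $\mathcal G$ be the set of $\Gamma\in\mathbb R^L$ such that, for some $r,y\in[0,\infty)^L$,*

$$\Gamma_\ell\le r_\ell+\frac{2\sqrt{\lambda_\ell}\,a_\ell b_\ell\,y_\ell-\lambda_\ell a_\ell^2b_\ell^2\|y\|^2}{T_\ell}\quad\text{for all }\ell,\qquad \sum_\ell r_\ell\le\min_\ell\mathcal C\Big(\frac{b_\ell^2}{T_\ell}\Big).$$

*As $K\to\infty$, every point of $\mathcal G$ is a limit of gain vectors, and every limit point of gain vectors lies in $\mathcal G$.*

*Proof.* For the first claim, use (8) with $x_k=y_\ell/\sqrt{KK_\ell}$ on class $\ell$, and lower the rates if needed.

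For the second, note that $\mathcal G$ is closed, convex, bounded above, and preserved when coordinates decrease. It is therefore the intersection of its supporting half-spaces with strictly positive normals $w$. Maximizing $\sum_\ell w_\ell\Gamma_\ell$ over $r$ and $y$ gives exactly the right-hand side of (9). By Theorem 5, every limit point lies in all these half-spaces. ∎

### C. Weak direct links

The limit (10) never exceeds $\mathcal C(b^2)+1$. One might therefore expect the gain of a fixed relay to be bounded over all $a$ and $K$. It is not.

**Theorem 7.** *Fix $b,\rho>0$ and consider $K$ identical links with $a^2=\rho/K$. Then*

$$\frac{\ln(\rho b^2)}{102}-\frac13\le\liminf_{K\to\infty}G_K\le\limsup_{K\to\infty}G_K\le1+\mathcal C\big((1+\rho)b^2\big).$$

The proof is in Appendix B, and its constants are not optimized. It follows that $\sup_{a,K}G_K=\infty$ for every $b>0$. Thus the convergence in (10) is not uniform near $a=0$. Likewise, without a lower bound on $a$, the first claim of Theorem 4 fails even if 3 bits is replaced by any other constant.

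## VI. Conclusion and Future Work

For large populations that satisfy Assumption A, the total gain of a cognitive relay has an explicit limit. One common codeword and a vanishing amount of beamforming power attain it. When the direct SNR scales as $1/K$, flash signaling with a nonlinear relay can exceed that formula by an arbitrary amount.

We have not determined the exact sum-capacity for finite $K$, or the sharp coefficient of $\ln\rho$ in Theorem 7. The case of a relay with several antennas also remains open.

## Appendix A: Proof of Theorem 2

We drop the index $k$, except in $F_k$. Write $Z=Z'+Z''$, with independent Gaussian parts of variances $\sigma^2$ and $1-\sigma^2$. Put

$$U=bV+Z',\qquad M=aX+Z'',\qquad\theta=T-\sigma^2 .$$

Then $Y=U+M$ and $\mathbb E\|M\|^2\le N\theta$. Also,

$$I(W;Y)\le I(W;U,M)=NF_k(b^2/\sigma^2)+h(M|U)-h(Z'').$$

Rearranging, and using the maximum-entropy bound,

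$$\ln(\pi eT)-\delta\le\tfrac1Nh(M|U)\le\ln(\pi e\theta).$$

Thus $\delta\ge\ln(T/\theta)>0$, and the first of these inequalities is equivalent to (6). Furthermore,

$$D\big(P_{M|U}\,\|\,\mathcal N(0,\theta I)\,\big|\,P_U\big)\le N\ln(\pi e\theta)-h(M|U)\le N\delta .$$

In the complex normalization, Talagrand's inequality [15] states that any law $P$ has a coupling with $\mathcal N(0,\theta I)$ whose mean squared distance is at most $\theta D(P\|\mathcal N(0,\theta I))$. Apply it for each value of $U$, choosing the optimal couplings measurably [16, Cor. 5.22]. This gives $M'\sim\mathcal N(0,\theta I)$, independent of $U$, with

$$\mathbb E\|M-M'\|^2\le N\theta\delta .$$

Let $Y'=U+M'$, let $q$ be its density, and let $\hat U(y')=\mathbb E[U|Y'=y']$. Since $Y'$ is distributed as $bV$ plus independent Gaussian noise of variance $T$,

$$\tfrac1Nh(Y')=\ln(\pi eT)+F(b^2/T).$$

For all $y$ and $y'$, Bayes' rule gives

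$$\frac{q(y)}{q(y')}=\mathbb E\Big[\exp\Big(\frac{\|y'-U\|^2-\|y-U\|^2}\theta\Big)\,\Big|\,Y'=y'\Big].$$

By Jensen's inequality,

$$\theta\ln\frac{q(y')}{q(y)}\le\|y\|^2-\|y'\|^2-2\,\mathrm{Re}\langle y-y',\hat U(y')\rangle .$$

Substitute $(Y,Y')$ and use $h(Y)\le-\mathbb E\ln q(Y)$. This yields

$$\theta\big(h(Y)-h(Y')\big)\le\mathbb E\|M\|^2-\mathbb E\|M'\|^2+2\,\mathrm{Re}\,\mathbb E\langle M-M',U-\hat U(Y')\rangle\le2N\theta\sqrt\delta .$$

The last step uses Cauchy–Schwarz and $\mathbb E\|U-\hat U(Y')\|^2\le\mathbb E\|U-Y'\|^2=N\theta$.

Since $\frac1Nh(Y|W)=\ln\pi e+F(b^2)-F_k(b^2)$, we conclude that

$$g\le F(b^2/T)-F(b^2)+F_k(b^2)+2\sqrt\delta .$$

By (F3), $F_k(b^2)-g\le\delta$, which proves the second inequality in (7). The first follows from (F1), because $b^2-b^2/T=a^2b^2/T$. ∎

## Appendix B: Proof of Theorem 7

For the upper bound, take $\sigma^2=1/(1+\rho)$ in (6). Its last term is then at most $a^2/\rho=1/K$. Sum over $k$ and use (F1), (F3) and (1).

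For the lower bound, let $\mu=\lfloor\ln(\rho b^2)/17\rfloor$. If $\mu\le0$, the claim follows from $G_K\ge0$. Otherwise take $K>\mu$ and set

$$d=3\mu,\qquad n=2d+1,\qquad A=\sqrt{\rho/\mu}.$$

Since $\mu\le e^\mu$, we have $2Ab\ge e^{8\mu}$. Define

$$\mathbf u(\phi)=\big(1,\sqrt2\cos\phi,\sqrt2\sin\phi,\dots,\sqrt2\cos d\phi,\sqrt2\sin d\phi\big),\qquad\|\mathbf u(\phi)\|^2=n .$$

**The scheme.** Treat $n$ channel uses as one symbol. In each symbol, each source is independently *active* with probability $\mu/K$ and silent otherwise. An active source $i$ picks a uniform phase $\phi_i\in[0,2\pi)$ and sends $(A/a)\mathbf u(\phi_i)$. Its average power is one.

Let $J$ be the number of active sources. Define

$$f(\phi)=\prod_{i\text{ active}}\sin^2\frac{\phi-\phi_i}2\quad\text{if }J\le d,\qquad f\equiv0\quad\text{if }J>d,$$

where an empty product equals one. In both cases $f$ is a trigonometric polynomial of degree at most $d$. It satisfies $0\le f\le1$ and vanishes at every active phase. Write $f(\phi)=\langle\mathbf v,\mathbf u(\phi)\rangle$. By Parseval's identity, $\|\mathbf v\|\le1$. The relay sends $-\mathbf v$.

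Draw the source codebooks independently from this symbol law, and let the relay apply its rule symbol by symbol. Each destination treats everything but its own source as noise. By the standard random coding argument, all links simultaneously achieve $\frac1nI(\mathbf X_k;\mathbf Y_k)$, where $\mathbf X_k$ and $\mathbf Y_k$ denote one input and one output symbol. An arbitrarily small fraction of idle channel uses enforces the power constraints.

**The polynomial is rarely small at a fixed phase.** We have $\mathbb Ez^J\le e^{\mu(z-1)}$ for $z\ge1$. Taking $z=e$ gives $\Pr[J>d]\le e^{-\mu}$. Next, $\sin y\ge2y/\pi$ on $[0,\pi/2]$ implies $\mathbb E|\sin\frac{\phi-\phi_i}2|^{-1/2}\le2$. Using $e^{-y}\le y^{-1/4}$, we get for each fixed $\phi$

$$\mathbb Ee^{-2Abf(\phi)}\le\Pr[J>d]+(2Ab)^{-1/4}\,\mathbb E2^J\le2e^{-\mu}. \tag{11}$$

**The rate.** Fix $\phi$ and let $\psi(\mathbf y)=2A\,\mathrm{Re}\langle\mathbf y,\mathbf u(\phi)\rangle$. Let $P^\phi$ be the law of $\mathbf Y_k$ given that source $k$ is active with phase $\phi$. Under this condition $f(\phi)=0$, so $\psi$ has mean $2nA^2$ under $P^\phi$.

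Now consider the unconditional law of $\mathbf Y_k$. The noise contributes a factor $e^{nA^2}$ to $\mathbb Ee^{\psi}$. Separating the cases in which source $k$ is silent or active, and using (11) and $f\ge0$,

$$\mathbb Ee^{\psi(\mathbf Y_k)}\le e^{nA^2}\Big(2e^{-\mu}+\frac\mu Ke^{2nA^2}\Big).$$

The Donsker–Varadhan inequality $D(P\|P')\ge\mathbb E_P\psi-\ln\mathbb E_{P'}e^\psi$ therefore gives, for every $\phi$,

$$D(P^\phi\|P_{\mathbf Y_k})\ge nA^2-\ln\Big(2e^{-\mu}+\frac\mu Ke^{2nA^2}\Big).$$

Dropping the non-negative contribution of the silent symbol, $I(\mathbf X_k;\mathbf Y_k)$ is at least $\mu/K$ times this bound. Since $\mu A^2=\rho\ge K\ln T$,

$$\liminf_{K\to\infty}G_K\ge\frac{\mu(\mu-\ln2)}{6\mu+1}\ge\frac{\mu-1}6\ge\frac{\ln(\rho b^2)}{102}-\frac13 .$$

This completes the proof. ∎
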